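\documentclass[journal,onecolumn,draftcls]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MTDL}{\mathrm{MTDL}}

\begin{document}

\title{A Sharp Factor-Two Law for the Reliability of Data Storage Systems with Exponential Lifetimes and General Repair Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the error made by treating repair times as exponential in a storage system whose disks have independent exponential lifetimes. Under independent parallel repair, the long-run rate of data loss is at most twice that of the Markov model with the same mean repair times. This holds for every erasure code, any number of disks, and all failure rates and repair distributions. If each disk's mean repair time is at most a fraction $\rho<1$ of its mean lifetime, and the second moment of its repair time is at most $\kappa$ times the squared mean, the ratio of the two rates is also at least $(1-O(\rho\sqrt{\kappa}))/\kappa$. The constants $2$ and $1/\kappa$ cannot be improved. For k-out-of-n systems with newest-first serial repair in which interrupted repairs resume, the mean time to data loss is between $1/2$ and $\kappa$ times its Markov value, and these constants are also sharp.
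\end{abstract}

\section{Introduction}

Large storage systems protect their data with erasure codes, and competing designs are compared through their mean time to data loss (MTDL). The usual formulas assume exponential repair times, with serial \cite{Chen} or parallel \cite{Angus} repair, which makes the system a Markov chain. Actual repair times are far from exponential, and Markov models have been criticized on this ground, among others \cite{Elerath,Greenan}. Deterministic repair was studied geometrically in \cite{Campello}. Aggarwal \cite{Aggarwal} solved two k-out-of-n models in which deterministic repairs are re-initialized at each failure, and observed numerically that deterministic serial repair is less reliable than exponential serial repair. This paper asks how large such a difference can be, over all codes and all repair distributions, when repair work is never discarded.

For a fixed system, the limit of fast repair is well understood \cite{Gertsbakh,Venkatesan}. That limit does not describe a wide code in which many disks are under repair at all times. Non-asymptotic results for general monotone systems include aging properties of the time to failure \cite{Barlow,Chiang} and exponential approximations for Markov components \cite{Keilson,Brown}. Huffer \cite{Huffer} proved convex order inequalities for the M/G/$\infty$ queue, which is the infinite-population version of the k-out-of-n system. They give the direction of the effect of variability in that model, but not its size. We know of no earlier comparison with the Markov model that has sharp constants and is uniform over all codes.

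Let $\theta$ be the exponential decay rate of the reliability under independent parallel repair, and let $\theta_M$ be its value in the Markov model. For exponential lifetimes and an arbitrary code, we prove
\begin{equation}\label{main}
\frac{e^{-\eta}}{\kappa}\,\theta_M\ \le\ \theta\ \le\ 2\,\theta_M,
\qquad \eta=\frac{12\rho\sqrt{\kappa}}{(1-\rho)^5}.
\end{equation}
Here $\rho$ is the largest ratio of mean repair time to mean lifetime of a single disk, and $\kappa$ is the largest value of $\E[S^2]/(\E S)^2$ for a repair time $S$. The upper bound needs only finite means. The lower bound needs $\rho<1$ and $\kappa<\infty$. Neither involves the code or the number of disks. For deterministic repair, the Markov model therefore understates the loss rate by a factor between $1-O(\rho)$ and $2$. We also bound the reliability at finite times and the MTDL. For $\rho<1$ and $\kappa<\infty$, we show that deterministic repair has the largest loss rate up to a factor of at most $e^{\eta}$.

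Section II treats serial repair of k-out-of-n systems, where the same constants arise from an explicit recursion. Section III proves \eqref{main} and its sharpness. Section IV gives numerical examples, and Section V concludes.

\section{Serial Repair Model}

We make the following assumptions.
\begin{enumerate}
\item There are $n$ identical disks, all working at time $0$. Each working disk fails at rate $\lambda$.
\item The repair times are independent copies of a variable $S>0$ with finite mean $\tau$. We put $\kappa=\E[S^2]/\tau^2$.
\item Only the most recently failed disk is repaired. An interrupted repair later resumes where it stopped.
\item Data is lost when $r+1$ disks are down, where $r=n-k$ and $0<k<n$.
\end{enumerate}

The order of repair is that of \cite{Aggarwal}, but completed work is kept. Put $\nu_j=(n-j)\lambda$, and let $\MTDL_M$ be the MTDL for exponential repair times of mean $\tau$.

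\begin{theorem}\label{serial}
Let $y_{r+1}=1$ and $y_j=(1-\E e^{-\nu_jS/y_{j+1}})^{-1}$ for $j=r,\dots,1$. Then
\begin{equation}\label{serialformula}
\MTDL=\sum_{j=0}^{r}\frac{y_{j+1}}{\nu_j},
\qquad\text{and}\qquad
\tfrac12\MTDL_M\le\MTDL\le\kappa\,\MTDL_M .
\end{equation}
Deterministic repair minimizes the MTDL for a given mean, and neither constant can be improved.
\end{theorem}

\begin{proof}
A period of level $j$ starts when the number of failed disks rises to $j$, and ends when this number falls to $j-1$ or data is lost. Let $q_j$ be the probability that it ends in loss and $m_j$ its mean length. Put $q_{r+1}=1$, $m_{r+1}=0$, $q_0=1$ and $m_0=\MTDL$.

On a clock that runs only while exactly $j$ disks are down, periods of level $j+1$ start at rate $\nu_j$, and each is fatal with probability $q_{j+1}$. Hence $q_j=1-\E e^{-\nu_jq_{j+1}S}$ for $1\le j\le r$, so $q_j=1/y_j$. At most one of these subperiods is fatal, so their mean number is $q_j/q_{j+1}$. Wald's identity gives $m_j=(q_j/q_{j+1})(1/\nu_j+m_{j+1})$. Dividing by $q_j$ and summing over $j$ gives the formula.

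Each $y_j$ increases with $y_{j+1}$, and $\E e^{-zS}\ge e^{-z\tau}$. Thus deterministic repair minimizes every $y_j$. For $z>0$ we have
\[
\frac1{z\tau}+\frac12\le\frac{1}{1-e^{-z\tau}}\le\frac1{1-\E e^{-zS}}\le\frac1{z\tau}+\kappa .
\]
The last inequality holds because the Cauchy--Schwarz inequality gives
\[
1-\E e^{-zS}\ge\E\frac{zS}{1+zS}\ge\frac{(z\tau)^2}{\E[zS(1+zS)]}.
\]
Therefore $y_j-y_{j+1}/(\nu_j\tau)$ lies in $[1/2,\kappa]$. It equals $1$ for exponential repair, and both bounds follow by induction.

For sharpness, take $\tau=1$ and $\lambda=a/n$, and let $n\to\infty$ with $r$ fixed, so that $\nu_j\to a$. If $a=1$, exponential repair gives $y_j=r+2-j$. Deterministic repair gives $y_j=y_{j+1}+1/2+O(1/y_{j+1})$, and hence $y_j=(r+2-j)/2+O(\ln (r+1))$. The ratio of the MTDLs tends to $1/2$ as $r\to\infty$.

Next, for $0<\delta<1$, let $S_\delta$ take the values $\delta$ and $(\kappa-\delta)/(1-\delta)$ and have mean $1$. Its second moment is $\kappa$, and the probability of the larger value tends to $1/\kappa$ as $\delta\to0$. Letting $\delta\to0$ and then $a\to\infty$ gives $y_j\to\kappa$ for $j\le r$, against $y_j\to1$ for exponential repair. The ratio of the MTDLs tends to $(\kappa r+1)/(r+1)$, which tends to $\kappa$.
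\end{proof}

The exponential case is the model of \cite{Chen}. The recursion for $q_j$ is the survival recursion of a branching process, and comparison with fractional linear maps is a standard tool in that setting \cite{Agresti}.

\section{Parallel Repair Model}

We now allow an arbitrary code and unequal disks.
\begin{enumerate}
\item The disks $1,\dots,n$ are independent. Disk $i$ fails at rate $\lambda_i>0$ while it works.
\item The repair times of disk $i$ are independent copies of a variable $S_i>0$ with distribution $F_i$ and finite mean $\tau_i$.
\item Every repair starts at once and is unaffected by other failures.
\item Data is lost when the set $X_t$ of failed disks leaves the family $\U$ of recoverable erasure patterns. This family contains $\emptyset$, is closed under taking subsets, and does not contain $\{1,\dots,n\}$.
\end{enumerate}

The k-out-of-n system has $\U=\{x:|x|\le n-k\}$. We write $x+i$ for $x\cup\{i\}$, and put
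\[
\rho_i=\lambda_i\tau_i,\qquad \rho=\max_i\rho_i,\qquad \kappa=\max_i\frac{\E[S_i^2]}{\tau_i^2},\qquad h(u)=u\ln u-u+1 .
\]
Let $T$ be the time to data loss when all disks work at time $0$. The \emph{loss rate} is
\[
\theta=-\lim_{t\to\infty}\frac1t\ln\Pr(T>t).
\]
The \emph{Markov model} has exponential repair times with the same means. Its loss rate and MTDL are $\theta_M$ and $\MTDL_M$. We write $\theta_M^+$ and $\MTDL_M^+$ for their values when each $\tau_i$ is replaced by
\[
\tau_i^+=(e^{\rho_i}-1)/\lambda_i=\tau_i(1+\rho_i/2+\cdots).
\]

We let the disks continue to evolve after a loss, and denote their stationary law by $P$. Under $P$, the set $X_s$ has the product distribution $\pi(x)\propto\prod_{i\in x}\rho_i$. Let $\xi_s$ consist of $X_s$ and the elapsed and remaining times of the repairs in progress. This is a Markov process. Since each disk is a stationary alternating renewal process, $P$ is invariant under time reversal, which exchanges elapsed and remaining times. Put
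\[
G_t=\{X_s\in\U\text{ for all }s\in[0,t]\},\qquad R(t)=P(G_t).
\]
The proofs use four standard tools.

\emph{Shocks.} Disk $i$ can be built from a Poisson process of shocks $(s,\ell)$ with intensity $\lambda_i\,ds\,F_i(d\ell)$. A shock that finds the disk working starts a repair of length $\ell$, and other shocks are ignored. Every shock, ignored or not, is said to cover $[s,s+\ell)$. The disk works at all uncovered times. Hence the probability $p_i(y)$ that it works at time $y\ge0$, given that it works at time $0$, satisfies
\begin{equation}\label{plower}
p_i(y)\ge e^{-\rho_i}\ge1-\rho .
\end{equation}

\emph{Critical times.} The set $A_i=\{s\in[0,t]:X_s+i\notin\U\}$ is a finite union of intervals determined by the other disks. The event $G_t$ occurs exactly when $X_s\setminus\{i\}\in\U$ on $[0,t]$ and disk $i$ works throughout $A_i$. For a fixed nonempty finite union $A$ of intervals and points,
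\begin{equation}\label{product}
P(\text{disk $i$ works throughout }A)=\frac{e^{-\lambda_i|A|}}{1+\rho_i}\prod_{\gamma}p_i(\gamma),
\end{equation}
where $|A|$ is the total length of $A$ and $\gamma$ runs over the lengths of the gaps between its consecutive components.

\emph{Change of measure.} Let $\F_s$ be generated by $\xi_0$ and the failures in $(0,s]$, each marked with its repair time. Let $Z$ be a nonnegative $P$-martingale of mean one, with $Z_0$ bounded. Suppose that $Z$ is multiplied by a bounded predictable factor $u_i(s,\ell)$ when disk $i$ fails at time $s$ with mark $\ell$. Then
\begin{equation}\label{expmart}
Z_t=Z_0\prod_{\text{failures}}u_i(s,\ell)\;
\exp\Big(\int_0^t\sum_{i\notin X_s}\lambda_i\int(1-u_i(s,\ell))F_i(d\ell)\,ds\Big).
\end{equation}
Conversely, \eqref{expmart} defines a martingale for any such $Z_0$ and $u_i\ge0$, and under $Q=Z_tP$ the failure intensities are multiplied by $u_i$ \cite[Ch.~VIII]{Bremaud}. Taking the $Q$-expectation of $\ln Z_t$ gives
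\begin{equation}\label{entropy}
\E_P[Z_t\ln Z_t]=\E_P[Z_0\ln Z_0]+\E_Q\int_0^t\sum_{i\notin X_s}\lambda_i\int h(u_i(s,\ell))F_i(d\ell)\,ds .
\end{equation}

\emph{The Markov eigenfunction.} The Markov model is reversible, with Dirichlet form
\[
\mathcal{D}(v,w)=\sum_x\sum_{i\notin x}\pi(x)\lambda_i\,(v(x)-v(x+i))(w(x)-w(x+i)).
\]
Thus $\theta_M$ is the minimum of $\mathcal{D}(w,w)/\sum\pi w^2$ over functions vanishing outside $\U$, and $R(t)\le e^{-\theta_Mt}$ in that model. By the Perron--Frobenius theorem, a minimizer $f$ is positive on $\U$ and proportional to $\lim_t e^{\theta_Mt}P(G_t\mid X_0=x)$. We normalize it by $\sum\pi f^2=1$. The Markov model can be run by resampling disk $i$ from its stationary distribution at rate $\lambda_i+1/\tau_i$. Common resampling preserves inclusion between two failed sets, so
\begin{equation}\label{mono}
f(x+i)\le f(x).
\end{equation}

\begin{lemma}\label{exists}
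The limit $\theta$ exists. It is also the exponential decay rate of $R(t)$ and of $q(t)=\Pr(T>t,\,X_t=\emptyset)$.
\end{lemma}

\begin{proof}
We have $q(s+t)\ge q(s)q(t)$ and $q(t)\ge e^{-t\sum\lambda_i}$, so $q$ has a finite decay rate by Fekete's lemma. Given the other disks, requiring disk $i$ to work at times $0$ and $t$ as well as on $A_i$ multiplies the probability by at least $e^{-2\rho_i}$, by \eqref{plower} and \eqref{product}. Imposing this on one disk after another gives the last inequality in
\[
\pi(\emptyset)q(t)\le\pi(\emptyset)\Pr(T>t)\le R(t)\le e^{2\sum\rho_i}\pi(\emptyset)q(t).
\]
The other two inequalities are immediate.
\end{proof}

Our first result bounds the optimism of the Markov model. The proof combines an entropy bound in the style of Donsker and Varadhan \cite{DV} with the insensitivity of networks that have balanced rates \cite{Whittle,Zachary}. We reprove the insensitivity that we need.

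\begin{theorem}\label{upper}
Under assumptions 1--4, $\theta\le2\theta_M$. Moreover,
\begin{equation}\label{finite}
\Pr(T>t)\ge e^{-2\theta_M^+t}\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $u_i(x)=f(x+i)^2/f(x)^2$ for $x\in\U$, and $u_i(x)=1$ otherwise. By \eqref{mono}, $0\le u_i\le1$. Define $Z$ by \eqref{expmart}, with $Z_0=f(X_0)^2$ and factors $u_i(X_{s-})$. Then $Z_t=0$ outside $G_t$. With $V(x)=\sum_{i\notin x}\lambda_i(1-u_i(x))$, we have on $G_t$
\[
Z_t=f(X_0)^2\prod_{\text{failures }s}\frac{f(X_s)^2}{f(X_{s-})^2}\;e^{\int_0^tV(X_s)ds}
=f(X_t)^2\prod_{\text{repair completions }s}\frac{f(X_{s-})^2}{f(X_s)^2}\;e^{\int_0^tV(X_s)ds},
\]
because the product of $f(X_s)/f(X_{s-})$ over all jumps telescopes. The second expression is the first one evaluated on the reversed path. So $Z_t$ is invariant under time reversal, and so is $Q=Z_tP$. Under $Q$, therefore, $X_t$ has the same distribution $\pi f^2$ as $X_0$. Since $Z$ is a martingale and $t$ is arbitrary, $X_s$ has this distribution for every $s\le t$, whatever the $F_i$ are.

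The measure $Q$ is concentrated on $G_t$, so Jensen's inequality gives $-\ln R(t)\le\E_P[Z_t\ln Z_t]$. By \eqref{entropy},
\begin{equation}\label{cost}
-\ln R(t)\le\sum\pi f^2\ln f^2+t\sum_{x}\sum_{i\notin x}\pi(x)f(x)^2\lambda_i\,h(u_i(x)).
\end{equation}
The function $2(1-z)^2-h(z^2)$ vanishes at $z=1$ and has derivative $-4h(z)\le0$. Hence
\[
h(u)\le2(1-\sqrt u)^2\qquad\text{for }0\le u\le1 .
\]
The double sum in \eqref{cost} is thus at most $2\mathcal{D}(f,f)=2\theta_M$, and Lemma~\ref{exists} gives $\theta\le2\theta_M$.

For \eqref{finite}, use only the shocks after time $0$, and let $X_s^+$ be the set of disks for which $s$ is covered. Then $X_s\subseteq X_s^+$, so the loss time $T^+$ of $X^+$ is at most $T$. The process $X^+$ again satisfies assumptions 1--4, with M/G/$\infty$ busy periods as its repair times. Its disk $i$ works for a long-run fraction $e^{-\rho_i}$ of the time, so these repair times have mean $\tau_i^+$. By the first part, its loss rate $\theta^+$ is at most $2\theta_M^+$.

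Deleting the shocks before time $s$ can only shrink $X^+$. Hence $\Pr(T^+>s+t)\le\Pr(T^+>s)\Pr(T^+>t)$. It follows that $\Pr(T^+>t)\ge\Pr(T^+>mt)^{1/m}$, and the right side tends to $e^{-\theta^+t}$ as $m\to\infty$.
\end{proof}

We turn to the opposite direction. For $S\sim F$ and $\hat S\sim\hat F$, the convex order $F\le_{cx}\hat F$ means that $\E S=\E\hat S$ and $\E\min(S,y)\ge\E\min(\hat S,y)$ for all $y\ge0$. The next theorem is an approximate analogue, for finitely many disks and any code, of Huffer's inequality \cite{Huffer}. The new difficulty is that a disk cannot fail while it is under repair, so a longer repair can help later. We bound this effect by a small multiple of $-\ln R(t)$ itself, which is why the result does not depend on $n$.

\begin{theorem}\label{convex}
Suppose that $\rho<1$, that $F_i\le_{cx}\hat F_i$ for all $i$, and that $\varepsilon=\max_i\lambda_i(\E[\hat S_i^2])^{1/2}$ is finite. Let $\hat R$ be the function $R$ for the distributions $\hat F_i$. Then for all $t$,
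\[
-\ln\hat R(t)\le e^{8\varepsilon/(1-\rho)^5}\,(-\ln R(t)).
\]
In particular, any system with $\rho<1$ and $\kappa<\infty$ has $\theta\le e^{8\rho\sqrt\kappa/(1-\rho)^5}\theta_{\det}$, where $\theta_{\det}$ is the loss rate for deterministic repair with the same means.
\end{theorem}

\begin{proof}
Fix $t$. The first three steps hold for any repair distributions with means $\tau_i$. Put $H=-\ln R(t)$ and $Q=P(\,\cdot\mid G_t)$. The law $Q$ is invariant under reversal of $[0,t]$. For $s\le t$, the event $G_t$ is the intersection of an event before $s$ and an event after $s$. So past and future remain independent given $\xi_s$ under $Q$.

Fix a disk $i$ and write $p=p_i$. Let $\alpha_s$ and $\beta_s$ be the distances from $s$ backward and forward to $A_i$, equal to $\infty$ if $A_i$ has no point in that direction. Functions on $[0,\infty)$ are extended by zero to negative arguments. For bounded measurable $\varphi$, define
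\[
Y_s[\varphi]=\one\{i\notin X_s\}\,\E_Q\Big[\frac{\varphi(\beta_s)}{p(\beta_s)}\,\Big|\,\F_s\Big],
\qquad
\|\varphi\|_i^2=\int_0^t\E_Q\,Y_s[\varphi]^2\,ds,
\]
where the ratio is read as $0$ at an infinite argument. Then $\|\cdot\|_i$ is a seminorm, and $Y_s[\varphi]$ is a function of $\xi_s$.

\emph{Step 1.} For a finite positive measure $m$ on $[0,\infty)$ of total mass $|m|$,
\begin{equation}\label{shift}
\|m*\varphi\|_i\le\frac{|m|}{1-\rho}\,\|\varphi\|_i .
\end{equation}
Let $y\ge0$, $s+y\le t$ and $i\notin X_s$. The event $\{\beta_s\ge y\}$ belongs to $\F_{s+y}$, and on it $\beta_{s+y}=\beta_s-y$. Condition on $\F_s$ and on the whole paths of the other disks. If $y\le\beta_s<\infty$, the $Q$-probability that disk $i$ works at time $s+y$ is then $p(y)p(\beta_s-y)/p(\beta_s)$. Consequently,
\[
\E_Q\big[\one\{\beta_s\ge y\}\,Y_{s+y}[\varphi]\,\big|\,\F_s\big]=p(y)\,Y_s[\varphi(\cdot-y)].
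\]
If $s+y>t$, then $Y_s[\varphi(\cdot-y)]=0$. Jensen's inequality now gives $\|\varphi(\cdot-y)\|_i\le\|\varphi\|_i/p(y)$. Minkowski's inequality and \eqref{plower} give \eqref{shift}.

\emph{Step 2.} For bounded $\varphi,\psi\ge0$, with $\gamma$ running over the gap lengths of $A_i$,
\begin{equation}\label{gaps}
\E_Q\sum_\gamma\frac{(\varphi*\psi)(\gamma)}{p(\gamma)}\le\|\varphi\|_i\,\|\psi\|_i .
\end{equation}
Condition on the other disks, and let $s$ lie in a gap of length $\gamma=\alpha_s+\beta_s$. By \eqref{product}, disk $i$ works at $s$ with $Q$-probability $p(\alpha_s)p(\beta_s)/p(\gamma)$. So the left side of \eqref{gaps} is at most
\[
\int_0^t\E_Q\Big[\one\{i\notin X_s\}\frac{\varphi(\alpha_s)}{p(\alpha_s)}\frac{\psi(\beta_s)}{p(\beta_s)}\Big]ds
=\int_0^t\E_Q\big[\tilde Y_s[\varphi]\,Y_s[\psi]\big]ds,
\]
where $\tilde Y_s[\varphi]=\one\{i\notin X_s\}\E_Q[\varphi(\alpha_s)/p(\alpha_s)\mid\xi_s]$. The equality uses the conditional independence of past and future. By time reversal, $\tilde Y_s[\varphi]$ has the law of $Y_{t-s}[\varphi]$. The Cauchy--Schwarz inequality gives \eqref{gaps}.

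\emph{Step 3.} Put $d_\ell(y)=p(y)-p(y-\ell)$ and $I_i=\int\|d_\ell\|_i^2F_i(d\ell)$. Then
\begin{equation}\label{energy}
\sum_i\lambda_iI_i\le\frac{2H}{1-\rho}.
\end{equation}
Consider the martingale $Z_s=P(G_t\mid\F_s)/R(t)$, for which $\E_P[Z_t\ln Z_t]=H$. Suppose that no loss has occurred by time $s$ and that disk $i$ works. Given the future of the other disks, a failure of disk $i$ at time $s$ with repair time $\ell$ multiplies the probability of $G_t$ by $p(\beta_s-\ell)/p(\beta_s)$ if $\beta_s<\infty$, and by $1$ otherwise. Averaging over that future shows that such a failure multiplies $Z$ by
\[
u_i(s,\ell)=1-Y_s[d_\ell],
\]
evaluated at the state just before the failure. By \eqref{plower}, this factor lies in $[0,1/(1-\rho)]$. On this interval $h''\ge1-\rho$, so $h(u)\ge(1-\rho)(1-u)^2/2$. Since $\E_P[Z_0\ln Z_0]\ge0$, identity \eqref{entropy} gives \eqref{energy}.

\emph{Step 4.} Give disk $i$ the repair distribution $F_i^{a_i}=(1-a_i)F_i+a_i\hat F_i$. Then $R(t)$ is a smooth function of $(a_1,\dots,a_n)\in[0,1]^n$. Indeed, the density of the path relative to the case $a_i\equiv1/2$ has one bounded affine factor for each repair, and the number of repairs has all exponential moments. We evaluate derivatives at $a_1=\dots=a_n=a\in(0,1)$, and $Q$, $H$, $p$ and $I_i$ now refer to this point. The means do not depend on $a_i$, so \eqref{product} gives
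\begin{equation}\label{deriv}
\frac{\partial H}{\partial a_i}=-\E_Q\sum_\gamma\frac{\dot p(\gamma)}{p(\gamma)},\qquad \dot p=\frac{\partial p_i}{\partial a_i}.
\end{equation}

Let $K$ be the measure with density $\lambda_i\int\one_{[0,\ell)}F_i^a(d\ell)$. Its mass is $\rho_i<1$. A disk is down exactly when an earlier failure is still under repair, so $(\delta_0+K)*p=\one_{[0,\infty)}$, where $\delta_0$ is the unit mass at $0$. The convolution inverse of $\delta_0+K$ is $(\delta_0-K)*J$, with $J=\sum_{j\ge0}K^{*2j}$. Differentiating gives
\[
\dot p=\lambda_i\,(\delta_0-2K+K*K)*J*J*D,\qquad D(y)=\E\min(S_i,y)-\E\min(\hat S_i,y).
\]
By the convex order, $0\le D(y)\le\E(\hat S_i-y)_+\le\int\ell'\,\one_{[0,\ell')}(y)\hat F_i(d\ell')$. We drop the two nonnegative terms of $\dot p$ and put $g_\ell=J*\one_{[0,\ell)}\ge0$. This gives
\begin{equation}\label{pdot}
-\dot p\le2\lambda_i^2\iint\ell'\,(g_\ell*g_{\ell'})\,F_i^a(d\ell)\hat F_i(d\ell').
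\end{equation}

Since $\one_{[0,\ell)}=(\delta_0+K)*d_\ell$, we have $g_\ell=\sum_{j\ge0}K^{*j}*d_\ell$. Step 1 then gives $\|g_\ell\|_i\le(1-\rho)^{-2}\|d_\ell\|_i$. Insert \eqref{pdot} into \eqref{deriv} and apply Step 2:
\[
\frac{\partial H}{\partial a_i}
\le\frac{2\lambda_i^2}{(1-\rho)^4}\int\|d_\ell\|_iF_i^a(d\ell)\int\ell\,\|d_\ell\|_i\hat F_i(d\ell)
\le\frac{2\varepsilon}{(1-\rho)^4\sqrt a}\,\lambda_iI_i .
\]
The last step uses the Cauchy--Schwarz inequality in each integral, together with $\hat F_i\le F_i^a/a$. Summing over $i$ and using Step 3,
\[
\frac{dH}{da}\le\frac{4\varepsilon}{(1-\rho)^5\sqrt a}\,H .
\]
Integrating $d\ln H/da$ over $(0,1)$ proves the inequality. The last assertion follows from Lemma~\ref{exists}, because a constant precedes every distribution with the same mean in the convex order.
\end{proof}

\begin{theorem}\label{lower}
Suppose that $\rho<1$ and $\kappa<\infty$, and put $\eta=12\rho\sqrt\kappa/(1-\rho)^5$. Then
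\[
R(t)\le\exp\Big(-\frac{e^{-\eta}}{\kappa}\,\theta_M\,t\Big)\quad\text{for all }t\ge0,
\qquad\text{and hence}\qquad\theta\ge\frac{e^{-\eta}}{\kappa}\,\theta_M .
\]
\end{theorem}

\begin{proof}
We first show that every $w\ge0$ vanishing outside $\U$ satisfies the one-sided inequality
\begin{equation}\label{oneside}
\theta_M\sum\pi w^2\le\sum_x\sum_{i\notin x}\pi(x)\lambda_i\,(w(x)-w(x+i))_+^2 .
\end{equation}
The eigenvalue equation gives $\theta_M\sum\pi w^2=\mathcal{D}(f,w^2/f)$, where $w^2/f=0$ outside $\U$. Consider the coefficient of $\pi(x)\lambda_i$ in this form, for $x\in\U$. If $x+i\notin\U$, it equals $w(x)^2$. Otherwise it equals $(1-z)(w(x)^2-w(x+i)^2/z)$, where $z=f(x+i)/f(x)\in(0,1]$. This is always at most $(w(x)-w(x+i))^2$, and it is nonpositive when $w(x+i)\ge w(x)$. Thus \eqref{oneside} holds.

Let $\hat S_i$ be $S_i$ times an independent exponential variable of mean one. Then $F_i\le_{cx}\hat F_i$ by Jensen's inequality, and $\E[\hat S_i^2]=2\E[S_i^2]$. Theorem~\ref{convex} applies with $8\varepsilon\le8\rho\sqrt{2\kappa}\le12\rho\sqrt\kappa$. It remains to prove that $\hat R(t)\le e^{-\theta_Mt/\kappa}$.

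We may assume that each $S_i$ takes finitely many positive values. Indeed, $S_i$ is the almost sure and $L^2$ limit of such variables. Along the approximation $\theta_M$ and $\kappa$ converge, while the laws of $\hat S_i$, and of the stationary path on $[0,t]$, converge in total variation.

The system with repair times $\hat S_i$ is then a finite reversible Markov chain. A failing disk $i$ draws a phase $\ell$ from $F_i$ and is repaired at rate $1/\ell$. In the steady state, the phases of the failed disks are independent with laws $\ell F_i(d\ell)/\tau_i$. Let $v$ be a function of the failed set and its phases that vanishes outside $\U$. Let $|\cdot|_x$ be the $L^2$ norm over the phases of the disks in $x$, and let $v_{i,\ell}$ be the value of $v$ after disk $i$ is added with phase $\ell$. The Dirichlet form of this chain is
\[
\hat{\mathcal{D}}(v,v)=\sum_x\sum_{i\notin x}\pi(x)\lambda_i\int|v-v_{i,\ell}|_x^2\,F_i(d\ell).
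\]
Put $w(x)=|v|_x$. By Jensen's inequality, $w(x+i)\ge\int|v_{i,\ell}|_x\,\ell F_i(d\ell)/\tau_i$. Therefore
\[
w(x)-w(x+i)\le\int|v-v_{i,\ell}|_x\frac{\ell}{\tau_i}F_i(d\ell)
\le\Big(\kappa\int|v-v_{i,\ell}|_x^2F_i(d\ell)\Big)^{1/2}.
\]
Now \eqref{oneside} gives $\theta_M\E[v^2]\le\kappa\hat{\mathcal{D}}(v,v)$. The chain killed on leaving $\U$ thus has principal eigenvalue at least $\theta_M/\kappa$, and reversibility gives $\hat R(t)\le e^{-\theta_Mt/\kappa}$.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} prove \eqref{main}. We next show that the constants $2$ and $1/\kappa$, and the means $\tau_i^+$, are all optimal.

\begin{theorem}\label{sharp}
Fix $\rho>0$ and $1\le\kappa<\infty$.
\begin{enumerate}
\item[(a)] Over k-out-of-n systems of identical disks with deterministic repair and $\lambda\tau=\rho$, the supremum of $\theta/\theta_M$ is $2$.
\item[(b)] In the same class, \eqref{finite} fails if $\tau^+$ is replaced by any fixed smaller value, even if $2$ is replaced by any other constant.
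\item[(c)] For every $c>1/\kappa$, there is a two-disk system with parameters $\rho$ and $\kappa$ for which $\theta<c\,\theta_M$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) and (b), take $\tau=1$, $\lambda=\rho$ and $r=n-k$.

(a) Fix $u\in(0,1)$ and let $n\to\infty$ with $r/n\to u\rho/(1+u\rho)$. Let $N_s$ count the failures up to time $s$. The process $u^{N_s}\exp\big((1-u)\rho\int_0^s(n-|X_y|)dy\big)$ is a martingale of mean one. On $\{T>t\}$ we have $n-|X_y|\ge k$ for $y\le t$, and $N_{t-1}\le\int_0^t|X_y|dy\le rt$. Hence $\Pr(T>t)\,u^{rt}e^{(1-u)\rho k(t-1)}\le1$. This gives $\theta\ge(1-u)\rho k+r\ln u$, so
\[
\liminf_{n\to\infty}\frac\theta n\ge\frac{\rho\,h(u)}{1+u\rho}.
\]
For the Markov model, use the test function $w(x)=v^{|x|/2}\one\{|x|\le r\}$ with $0<v<u$. Under the weights $\pi(x)v^{|x|}$, the size $|x|$ is binomial with success probability $v\rho/(1+v\rho)$. So $|x|<r$ with probability tending to one, and the Rayleigh quotient of $w$ is $n\rho(1-\sqrt v)^2/(1+v\rho)+o(n)$. Letting $v\uparrow u$ gives
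\begin{equation}\label{ratio}
\liminf_{n\to\infty}\frac{\theta}{\theta_M}\ge\frac{h(u)}{(1-\sqrt u)^2}.
\end{equation}
The right side tends to $2$ as $u\uparrow1$.

(b) Let $\tau'<\tau^+$. Then $\rho\tau'/(1+\rho\tau')<1-e^{-\rho}$, and we let $r/n$ tend to a number strictly between these two. No repair ends by time $1$, so $|X_1|$ is binomial with success probability $1-e^{-\rho}$, and $\Pr(T>1)\to0$. In the Markov model with mean $\tau'$ and stationary law $\pi'$, the test function $\one_\U$ bounds the loss rate by $n\rho\,\pi'(|x|=r)/\pi'(|x|\le r)$. This tends to $0$.

(c) Take a mirrored pair, which loses data when both disks are down, with $\lambda_1=\rho$, $\tau_1=1$ and $\lambda_2>\lambda_1$. Decomposing at the returns to $\emptyset$ gives, for $0\le z\le\lambda_1$,
\[
\int_0^\infty e^{zt}q(t)\,dt=\frac1{\lambda_1+\lambda_2-z}\sum_{j\ge0}
\Big(\frac{\lambda_1\E e^{-(\lambda_2-z)S_1}+\lambda_2\E e^{-(\lambda_1-z)S_2}}{\lambda_1+\lambda_2-z}\Big)^j .
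\]
The ratio in parentheses increases with $z$. It is below $1$ at $z=0$ and above $1$ at $z=\lambda_1$. By Lemma~\ref{exists}, $\theta$ is the point where it equals $1$, so $0<\theta<\lambda_1$ and
\[
\theta=\lambda_1(1-\E e^{-(\lambda_2-\theta)S_1})+\lambda_2(1-\E e^{-(\lambda_1-\theta)S_2}).
\]
For exponential repair, this gives $\theta_M\ge\lambda_1(\lambda_2-\lambda_1)/(1+\lambda_2-\lambda_1)$. Now let $S_2$ be constant, and let $S_1$ be the variable $S_\delta$ from the proof of Theorem~\ref{serial}. Then $\theta\le\lambda_1(\Pr(S_\delta>\delta)+\lambda_2\delta+\lambda_2\tau_2)$. Taking $\lambda_2$ large, and then $\delta$ and $\tau_2$ small, proves the claim.
\end{proof}

The finite-time bounds also control the mean time to data loss.

\begin{corollary}\label{mtdl}
Under assumptions 1--4, with $\tau_{\max}=\max_i\tau_i$,
\[
\MTDL\ge\frac1{2\theta_M^+}\ge\frac12\big(\MTDL_M^+-\tau_{\max}(1+\ln n)\big).
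\]
If also $\rho<1$ and $\kappa<\infty$, then with $b=\sum_i\lambda_i\E[S_i^2]/(2(1-\rho))$,
\[
\sqrt{\MTDL}\le\sqrt{\kappa e^{\eta}\,\MTDL_M}+\sqrt b .
\]
\end{corollary}

\begin{proof}
The first inequality is the integral of \eqref{finite}. In the Markov model with means $\tau_i^+$, disk $i$ is resampled at rate $\lambda_i/(1-e^{-\rho_i})\ge1/\tau_i$. The time at which all disks have been resampled has mean at most $\tau_{\max}(1+\ln n)$. The state at that time is stationary, so the further time until it lies outside $\U$ has mean at most $1/\theta_M^+$. This proves the second inequality.

For the upper bound, drive a stationary system by shocks on the whole line, and drive the initially working system by the same shocks after time $0$. The two copies of disk $i$ agree from its first uncovered time $\sigma_i\ge0$ onward. The shocks covering time $0$ have total remaining length of mean $\lambda_i\E[S_i^2]/2$. An M/G/1 queue started with this work and fed by the later shocks empties at an uncovered time. Hence $\E\sigma_i\le\lambda_i\E[S_i^2]/(2(1-\rho_i))$, and $\sigma=\max_i\sigma_i$ has mean at most $b$. For $0<a<1$,
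\[
\Pr(T>t)\le\Pr(\sigma>at)+R((1-a)t).
\]
Integrating and using Theorem~\ref{lower} gives $\MTDL\le b/a+\kappa e^\eta/((1-a)\theta_M)$. By \eqref{mono}, $f$ is largest at $\emptyset$. So the Markov model has $\Pr(T>t)\ge e^{-\theta_Mt}$, and $1/\theta_M\le\MTDL_M$. Minimizing over $a$ completes the proof.
\end{proof}

For a k-out-of-n system of identical disks, the Markov model is that of \cite{Angus}. Its MTDL is a polynomial in $1/\tau$ of degree $n-k$ with positive coefficients, so $\MTDL_M^+\ge e^{-(n-k)\rho}\MTDL_M$. When $(n-k)\rho$ is small and $\MTDL_M$ is much larger than $\tau\ln n$, no repair distribution loses much more than half of the Markov MTDL. The loss of a factor $(n-k)!$ found in \cite{Aggarwal} is thus due to the re-initialization of repairs in that model.

\section{Numerical Results}

We use the parameters of \cite{Aggarwal}: $n=10$, $k=6$ and $\lambda=4$ per year. Table~\ref{tab} evaluates \eqref{serialformula} for serial repair. By Theorem~\ref{serial}, the deterministic column is a lower bound for every repair distribution with the given mean.

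\begin{table}[htbp]
\centering
\caption{MTDL in years for serial repair, with $n=10$ and $k=6$.}
\label{tab}
\begin{tabular}{cccc}
\hline
$\tau$ (years) & Deterministic & Exponential & Ratio\\
\hline
$0.1$ & $0.170$ & $0.215$ & $0.79$\\
$0.03$ & $0.392$ & $0.527$ & $0.74$\\
$0.01$ & $6.05$ & $6.87$ & $0.88$\\
$0.001$ & $3.405\times10^4$ & $3.446\times10^4$ & $0.99$\\
\hline
\end{tabular}
\end{table}

For parallel repair, consider disks that fail at rate $0.04$ per year and are rebuilt in exactly one day. Then $\rho\approx1.1\times10^{-4}$, and \eqref{main} gives $0.998\,\theta_M\le\theta\le2\,\theta_M$ for every code on any number of such disks. For the wide codes in the proof of Theorem~\ref{sharp}(a), the right side of \eqref{ratio} is $1.61$ at $u=0.25$ and $1.93$ at $u=0.81$.

\section{Conclusions}

With exponential lifetimes and independent parallel repair, treating the repair times as exponential understates the long-run rate of data loss by at most a factor of two, for every code. When $\rho\sqrt\kappa$ is small, it overstates that rate by at most a factor close to $\kappa$. The same two constants govern the MTDL of k-out-of-n systems under newest-first serial repair with resumption, and they are sharp in both models.

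Three questions remain open. We have not optimized the correction $\eta$. The parallel systems that we use to approach the factor two are overloaded, so a smaller constant may hold for highly reliable ones. Finally, our proofs use exponential lifetimes, and the corresponding constants for aging disks are still to be found.

\end{document}
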